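\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\title{Testing Sub-fractional against Fractional Brownian Noise in the Vasicek Model from Discrete Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}\ \ We determine how well $n$ observations of a Vasicek process, taken at spacing $\Delta$, can distinguish sub-fractional from fractional Brownian noise with the same Hurst index $H\neq\frac12$. Let $\theta$ be the slope of the drift, and let $|\theta\Delta|$ be bounded. With known parameters, the smallest sum of the two error probabilities has the exact order $N^{-\alpha(H)}(1+\log N)^{-1/2}$, uniformly in the time horizon and the noise level. The exponent is explicit and small: $\alpha(\frac34)\approx0.007$. For $H>\frac12$ we have $N=n$. For $H<\frac12$, $N$ stops growing at the order $|\theta\Delta|^{-2/(1-2H)}$, so no consistent test exists if $\theta\Delta\neq0$ is fixed. The same law, with other exponents, holds in a class that contains bifractional and Riemann--Liouville noise. For sub-fractional against fractional noise and $N=n$, we give a test that comes arbitrarily close to the optimal exponent without knowing the drift parameters, the volatility or $H$ (within a compact set). The lower bound with $N=n$ extends to every Lipschitz drift, provided $\Delta$ times the Lipschitz constant is bounded.

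\vskip 2mm
\noindent\textbf{Keywords:}\ \ Vasicek model, sub-fractional Brownian motion, discrete observations, error exponent, Toeplitz plus Hankel determinant

\section{Introduction}

The model of Vasicek (1977) is the equation
\begin{equation}\label{model}
dX_t=(\mu+\theta X_t)\,dt+\sigma\,dG_t,\qquad X_0=x_0,
\end{equation}
with a Brownian motion $G$. To allow for memory, Comte and Renault (1998) took $G$ to be a fractional Brownian motion (fBm). Xiao and Yu (2019) treat drift estimation in that model.

Sub-fractional Brownian motion (sub-fBm), introduced by Bojdecki et al.\ (2004), has been proposed as an alternative. It is self-similar, but its increments are not stationary. Mendy (2013) estimated the drift from a continuous record. Zhang, Guo, Ma and Peng (2020) studied least squares estimation in (\ref{model}) from observations at the times $k/n$, for $H>\frac12$ and $\sigma\to0$. Al-Harby et al.\ (2026) gave exact likelihood inference for discretely observed sums of sub-fBm's with a linear trend. These works take the type of the noise as given. We ask whether the observations can reveal it, and how reliably.

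Some related facts are known for continuous records. Sub-fBm and fBm differ in law by a process that is smooth away from the origin (Ruiz de Ch\'avez and Tudor (2009)). Picard (2011) showed that fBm and the Riemann--Liouville process are singular on intervals starting at $0$, although their increments on later bounded intervals are equivalent. For stationary Gaussian sequences, error exponents and sharp large deviations are due to Coursol and Dacunha-Castelle (1979) and Bercu et al.\ (2000). Those results concern errors that are exponentially small in $n$, and on that scale our two hypotheses are indistinguishable. We know of no earlier result giving the rate at which they separate.

Suppose that $X_{k\Delta}$, $0\le k\le n$, is observed, that $H\neq\frac12$, and that $|\theta\Delta|$ is bounded. Define the effective sample size
\begin{equation}\label{N}
N=\begin{cases}n,&H>\frac12,\\[2pt]
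\min\big\{n,\ \max(1,|\theta\Delta|^{-2/(1-2H)})\big\},&H<\frac12,\end{cases}
\end{equation}
with $N=n$ if $\theta=0$. We prove that, with known parameters, the smallest sum of the two error probabilities lies between two constant multiples of
\[
\frac{N^{-\alpha(H)}}{\sqrt{1+\log N}},
\]
where
\begin{equation}\label{alphaH}
\alpha(H)=\frac14\max_{0\le y\le1}\Big\{\frac{1-y}{4}+yH^2-\frac{\arccos^2(y\cos\pi H)}{\pi^2}\Big\}.
\end{equation}
This one estimate covers small noise, high frequency and long horizons, for negative, zero and positive $\theta$. It is a case of a theorem on a class of self-similar noises. When $N=n$, we also show that the exponent $\alpha(H)$ is not lowered if $\mu,\theta,\sigma$ are unknown and $H$ is only known to lie in a compact set.

The proof works in logarithmic time, as Nuzman and Poor (2000) did for prediction of self-similar processes. Its main step shows that, up to an error of bounded trace norm, the sample acts as a continuous record of length $\log N$ of a stationary process. This reduces the likelihood to the determinants of Kac (1954) and Akhiezer (1964). It also gives the asymptotics of $\det(\mathsf T_n-\lambda\mathsf H_n)/\det\mathsf T_n$, for $|\lambda\cos\pi H|<1$, where $\mathsf T_n$ and $\mathsf H_n$ are the Toeplitz and Hankel matrices of fractional Gaussian noise. The combinations $\lambda=\pm1$ are of the type studied by Deift et al.\ (2011), whereas testing requires intermediate values. Fedele and Gebert (2019) found related exponents for the identity minus a Hankel matrix.

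Section 2 describes the noises and the observations. Section 3 finds the smallest error probability. Section 4 treats unknown parameters, and Section 5 nonlinear drift. Section 6 gives numerical values.

\section{Preliminaries}

Throughout, $H\in(0,1)\setminus\{\frac12\}$ and $\hat a(\xi)=\int a(t)e^{-i\xi t}dt$. Positive constants $C,c$ may change from line to line. We write $A\asymp A'$ if $cA\le A'\le CA$.

Let $B$ be a two-sided fBm with $\E B_t^2=|t|^{2H}$, and put $c_H=\Gamma(2H+1)\sin\pi H$. Then
\begin{equation}\label{iso}
\Big\|\int a\,dB\Big\|^2=\frac{c_H}{2\pi}\int|\hat a(\xi)|^2|\xi|^{1-2H}d\xi,
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm. If $g\in C^1$ is supported in $[-1,2]$, the Parseval identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{dual}
\Big|\int ag\,dt\Big|\le C\|g\|_{C^1}\Big\|\int a\,dB\Big\|.
\end{equation}
Sub-fBm is the process $S_t=(B_t+B_{-t})/\sqrt2$, $t\ge0$.

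For a centered $H$-self-similar Gaussian process $G$, the Lamperti transform $Z^G_u=e^{-Hu}G_{e^u}$ is stationary. Its spectral density is the Fourier transform of its covariance function. We write $Z=Z^B$.

\begin{lemma}\label{spec}
The spectral densities of $Z$ and $Z^S$ are $f_H$ and $r_Hf_H$, where
\[
f_H(\omega)=\frac{c_H}{\pi}|\Gamma(-H+i\omega)|^2\cosh\pi\omega,\qquad
r_H(\omega)=1+\frac{\cos\pi H}{\cosh\pi\omega}.
\]
\end{lemma}
\begin{proof}
With independent Brownian motions $W_1,W_2$ we can write
\[
B_t=\sqrt{c_H/\pi}\int_0^\infty\xi^{-H-1/2}\big[(1-\cos t\xi)\,dW_1(\xi)+\sin t\xi\,dW_2(\xi)\big].
\]
Then $S$ is $\sqrt2$ times the first term. The Lamperti transform of each term is a moving average. With $z=-H-i\omega$, the transfer functions are $\sqrt{c_H/\pi}$ times
\[
\int_0^\infty(1-\cos x)x^{z-1}dx=-\Gamma(z)\cos\frac{\pi z}2,\qquad
\int_0^\infty x^{z-1}\sin x\,dx=\Gamma(z)\sin\frac{\pi z}2 .
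\]
The squared moduli of the cosine and the sine are $\frac12(\cosh\pi\omega\pm\cos\pi H)$.
\end{proof}

By Stirling's formula, $f_H\asymp(1+|\omega|)^{-1-2H}$ and every derivative of $\log f_H$ is bounded. Hence multiplication by any power of $f_H$ preserves the Schwartz class.

Let $\mathcal G_H$ be the class of continuous centered $H$-self-similar Gaussian processes $G$ for which $Z^G$ has spectral density $rf_H$, where $r>0$ and $r-1$ is a Schwartz function. We call $r$ the \emph{ratio} of $G$. Besides fBm and sub-fBm, the class contains the following processes.
\begin{itemize}
\item The Riemann--Liouville process $\sqrt{c_H}\,\Gamma(H+\frac12)^{-1}\int_0^t(t-s)^{H-1/2}dW_s$. By the beta integral, the spectral density is $c_H|\Gamma(\frac12+i\omega)/\Gamma(H+1+i\omega)|^2$. Thus $r=1-\cos^2\pi H/\cosh^2\pi\omega$.
\item Bifractional Brownian motion (Houdr\'e and Villa (2003)), scaled to have covariance $\frac12[(t^{2h}+s^{2h})^p-|t-s|^{2H}]$, where $H=hp$ and $0<h,p<1$. Its Lamperti covariance differs from that of fBm by the Schwartz function $\frac12(2\cosh hu)^p-\cosh Hu$. It is also a series $\sum_{j\ge1}a_j\varrho(u)^j(\cosh hu)^{p-j}$ with $a_j>0$ and $\hat\varrho=f_h$. Every term has a positive Fourier transform, so $r>0$.
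\end{itemize}

Let $\mathcal H$ be the closed span of $\{B_t:t>0\}$. We identify it with $L^2(\R)$ through $Z_u=q(\cdot-u)$, where $\hat q=\sqrt{f_H}$, and complexify when needed. Let $K=K_r$ be the Fourier multiplier with symbol $r-1$. If $\eta,\eta'\in\mathcal H$ are linear functionals of $B$, the same functionals of $G$ have covariance $\langle(I+K)\eta,\eta'\rangle$. In particular, variances under $G$ and under $B$ are comparable.

We turn to the observations. Put $\tau=\theta\Delta$ and $w_\tau=\int_0^1e^{\tau t}dt$, and assume $|\tau|\le\tau_0$ for a fixed $\tau_0$. Replace $G$ by $\Delta^{-H}G_{\Delta\,\cdot}$, which has the same law. Solving (\ref{model}) gives
\begin{equation}\label{AR}
X_{k\Delta}=e^\tau X_{(k-1)\Delta}+w_\tau(\mu\Delta+\sigma\Delta^HU_k^\tau),\qquad
U^\tau_k=\frac1{w_\tau}\int_{k-1}^ke^{\tau(k-t)}dG_t .
\end{equation}
With known parameters, the data are therefore equivalent to $U^\tau_1,\dots,U^\tau_n$.

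The integrand of $U_k^\tau-U_k^{\tau'}$ has integral zero, and its $C^1$ norm on $[k-1,k]$ is at most $C|\tau-\tau'|$. Its Fourier transform is thus bounded by $C|\tau-\tau'|\min(|\xi|,|\xi|^{-1})$. By (\ref{iso}), for $G=B$ this stationary sequence has spectral density at most $C(\tau-\tau')^2$. Consequently, for each $G\in\mathcal G_H$,
\begin{equation}\label{alias}
\Big\|\sum_ka_k(U_k^\tau-U_k^{\tau'})\Big\|^2\le C(\tau-\tau')^2\sum_ka_k^2 .
\end{equation}
Note that $U_k^0=G_k-G_{k-1}$.

\section{The Smallest Error Probability}

Let $G^0,G^1\in\mathcal G_H$ have ratios $r_0\ne r_1$. Let $\Pp_i$ be the law of the observations when the noise is $G^i$, all parameters being the same under both hypotheses. The smallest error of a test $\phi$ is
\[
\Rk=\inf_\phi\big[\Pp_0(\phi=1)+\Pp_1(\phi=0)\big]=\int\min(d\Pp_0,d\Pp_1).
\]
Define
\[
\Lambda(z)=-\frac1{4\pi}\int\big[\log(zr_0+(1-z)r_1)-z\log r_0-(1-z)\log r_1\big]d\omega .
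\]
This function is strictly convex on $[0,1]$ and vanishes at both ends. Let $z_*$ be its minimizer, and put $\alpha=-\Lambda(z_*)>0$.

\begin{theorem}\label{main}
(1) There is a constant $C$, depending only on $G^0,G^1,\tau_0$, such that
\[
C^{-1}\frac{N^{-\alpha}}{\sqrt{1+\log N}}\le\Rk\le C\frac{N^{-\alpha}}{\sqrt{1+\log N}}
\]
for all $n\ge1$, $\sigma,\Delta>0$ and $x_0,\mu,\theta\in\R$ with $|\theta\Delta|\le\tau_0$.

(2) Let $n\to\infty$ and $\theta\Delta\to\tau_\infty\in\R$. If $H<\frac12$, assume also that $\theta\Delta\,n^{1/2-H}\to0$. Then $\Rk\,n^\alpha\sqrt{\log n}$ has a finite positive limit.

(3) If $G^0$ is fBm and $G^1$ is sub-fBm, then $\alpha$ is the number $\alpha(H)$ in (\ref{alphaH}).
\end{theorem}

Thus consistent tests exist if and only if $N\to\infty$. For fixed $\Delta$ and $\theta\neq0$, the two laws of the infinite sequence $(X_{k\Delta})$ are singular when $H>\frac12$. When $H<\frac12$ they are not singular, and hence they are equivalent by the Feldman--H\'ajek theorem. Part (2) includes the design $\Delta=1/n$ with fixed $\theta$ and any noise level.

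The proof needs a lemma and two propositions. We say that an orthogonal projection $P$ in $\mathcal H$ \emph{has window $L\ge0$} if
\begin{equation}\label{window}
\|PZ_u-\mathbf 1_{[0,L]}(u)Z_u\|\le C_0\big[(1+|u|)^{-2}+(1+|u-L|)^{-2}\big],\qquad u\in\R .
\end{equation}
Here $C_0$ may depend only on $H$ and $\tau_0$.

\begin{lemma}\label{win}
(a) For $G=B$, the projection onto the span of $U_1^\tau,\dots,U_n^\tau$ has window $\log N$.

(b) The projection onto the closed span of $\{B_t-B_1:1\le t\le n\}$ has window $\log n$.

(c) The operator $\Pi$ of multiplication by $\mathbf 1_{[0,L]}$ in $L^2(\R)$ has window $L$.
\end{lemma}
\begin{proof}
Fix $0<\gamma<\min(H,1-H,|H-\frac12|)$. Let $P_-$ project onto the closed span of $\{B_s:0<s\le1\}$. For $t\ge2$, the function $s\mapsto\E B_s(B_t-B_2)$ has $C^2$ norm at most $C(1+t^{2H-1})$ on $[0,1]$. Applying (\ref{dual}) to an extension of its derivative gives $\|P_-B_t\|\le C(1+t^{2H-1})$. Hence
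\begin{equation}\label{past}
\|P_-Z_u\|\le Ce^{-\gamma u},\qquad u\ge0 .
\end{equation}

(a) Put $t=e^u$. First let $1\le t\le N$. Approximate $B_t$ by $\sum_{k\le t}U_k^\tau$ and use (\ref{alias}) with $\tau'=0$. This gives
\begin{equation}\label{inside}
\|(I-P)Z_u\|\le t^{-H}+C|\tau|t^{1/2-H}.
\end{equation}
For $H>\frac12$ the right side is at most $Ct^{-\gamma}$. For $H<\frac12$ we have $|\tau|\le CN^{H-1/2}$, so it is at most $t^{-\gamma}+C(t/N)^\gamma$.

For the other values of $t$ we use the spectrum of $(U_k^\tau)$. Its integrand has a Fourier transform of modulus $W(\xi)=w_\tau^{-1}|e^\tau-e^{i\xi}|/|\tau+i\xi|$. For $|\xi|\le\pi$ and integers $m\neq0$,
\[
W(\xi)\asymp1,\qquad W(\xi+2\pi m)\asymp\frac{|\tau|+|\xi|}{|m|}.
\]
Periodize (\ref{iso}). The spectral density $g$ of $(U_k^\tau)$ and its cross spectrum $g_t$ with $B_t$ satisfy
\begin{align*}
g(\xi)&\asymp|\xi|^{1-2H}+\tau^2,\\
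|g_t(\xi)|&\le C\min(t,|\xi|^{-1})|\xi|^{1-2H}+C(|\tau|+|\xi|)\sum_{m\ge1}\min(t,m^{-1})m^{-2H}.
\end{align*}
The term $\tau^2$ is the aliasing effect known for sampled fractional Ornstein--Uhlenbeck processes; see Shi et al.\ (2024). Since $H+\gamma<\min(1,2H)$, the last sum is at most $C\min(t,1)^{H+\gamma}$. By the Cauchy--Schwarz inequality, $\|PB_t\|^2\le C\int_{-\pi}^\pi|g_t|^2/g$. Therefore
\begin{equation}\label{outside}
\|PB_t\|^2\le C\int_0^\pi\min(t,\xi^{-1})^2\,\xi^{1-2H}\frac{\xi^{1-2H}}{\xi^{1-2H}+\tau^2}\,d\xi+C\min(t,1)^{2H+2\gamma}.
\end{equation}
For $t\le1$ this gives $\|PZ_u\|\le Ct^\gamma$.

It remains to show that $\|PZ_u\|\le C(N/t)^\gamma$ for $t\ge N$. If $N=n$, this follows from (\ref{past}) by scaling. If $N<n$, then $H<\frac12$ and $\tau^2\ge N^{2H-1}$. The fraction in (\ref{outside}) is then at most $\min(1,(N\xi)^{1-2H})\le(N\xi)^{2\gamma}$. So the right side of (\ref{outside}) is at most $CN^{2\gamma}t^{2H-2\gamma}$, as required.

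(b) For $1\le t\le n$ we have $\|(I-P)B_t\|\le\|B_1\|=1$. For $t>n$ use (\ref{past}) and scaling. For $t<1$ use (\ref{past}) and the fact that $(Z_{-u})$ has the same law as $(Z_u)$.

(c) The left side of (\ref{window}) is at most the $L^2$ norm of $q$ on $\{|x|\ge\min(|u|,|u-L|)\}$. Moreover $x^2q(x)\in L^2$, because $(\sqrt{f_H})''\in L^2$.
\end{proof}

\begin{proposition}\label{det}
Let $r-1$ range over a bounded set of complex Schwartz functions, with $\operatorname{Re}r\ge\kappa>0$. If $P$ has window $L$, then $PKP$ is of trace class and
\begin{equation}\label{szego}
\log\det(I+PKP)=\frac L{2\pi}\int\log r\,d\omega+O(1),
\end{equation}
uniformly in $r,P,L$. For fixed $r>0$ and the projections of Lemma \ref{win}(a), the remainder converges under the conditions of Theorem \ref{main}(2).
\end{proposition}
\begin{proof}
\emph{Step 1: comparison with $\Pi$.} Define $y$ by $\hat y=(r-1)/\sqrt{f_H}$. Then $K\varphi=\int(y*\varphi)(u)Z_u\,du$. Hence $(P-\Pi)K$ is an integral of rank one operators with norms $\|y\|_2\|(P-\Pi)Z_u\|$. By (\ref{window}) and Lemma \ref{win}(c), its trace norm is bounded. In the same way $PK$ and $\Pi K$ are of trace class, and all this holds for $K^*$ too. Thus
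\[
A=PKP-\Pi K\Pi=(P-\Pi)KP+\Pi K(P-\Pi)
\]
has bounded trace norm. The operators $M_t=I+tPKP+(1-t)\Pi K\Pi$ have real part at least $\kappa$, so $\|M_t^{-1}\|\le\kappa^{-1}$. It follows that
\begin{equation}\label{interp}
\log\det(I+PKP)-\log\det(I+\Pi K\Pi)=\int_0^1\tr(M_t^{-1}A)\,dt=O(1).
\end{equation}

\emph{Step 2: the determinant for $\Pi$.} Put $T=I+tK$ and $\Pi'=I-\Pi$. Let $R$ be the inverse of $\Pi T\Pi$ on the range of $\Pi$. Block inversion gives
\[
\Pi K\Pi R-\Pi KT^{-1}\Pi=tR\,\Pi K\Pi'\,T^{-1}\,\Pi'K\Pi\,R .
\]
If $\hat k=r-1$, the squared Hilbert--Schmidt norms of $\Pi K\Pi'$ and $\Pi'K\Pi$ are at most $\int|u||k(u)|^2du$. So the right side has bounded trace norm. Take traces and integrate over $0\le t\le1$. The two terms on the left give $\log\det(I+\Pi K\Pi)$ and $\frac L{2\pi}\int\log r$. This proves (\ref{szego}).

\emph{Step 3: convergence.} The theorem of Kac (1954) and Akhiezer (1964) states, in particular, that if $r>0$ and $r-1$ is a Schwartz function, then $\log\det(I+\Pi K\Pi)-\frac L{2\pi}\int\log r$ has a finite limit as $L\to\infty$. It remains to show that (\ref{interp}) converges. Here $L=\log n$ for large $n$.

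The lower bound for $g$ gives
\[
\Big\|\sum_{k\le n}a_kU_k^\tau\Big\|^2\ge c\,n^{\min(2H-1,0)}\sum_{k\le n}a_k^2 .
\]
For $H<\frac12$ we used that $|\xi|\le1/n$ carries at most a fraction $1/\pi$ of $\int_{-\pi}^\pi|\sum a_ke^{ik\xi}|^2d\xi$. Together with (\ref{alias}), this shows that the projections for $(n,\tau)$ and $(n,\tau_\infty)$ differ by $o(1)$ in norm. The latter increase with $n$, so $P$ converges strongly.

Let $V$ be translation by $L$. Then $V^*PV\le P_-$, and (\ref{inside}) gives $V^*PVZ_u\to Z_u$ for $u\le0$. Hence $V^*PV\to P_-$ strongly. Clearly $\Pi$ and $V^*\Pi V$ converge strongly as well.

Split the integrals of Step 1 at $u=L/2$, and write accordingly $A=A^-+A^+$. By (\ref{window}) and dominated convergence, $A^-$ and $V^*A^+V$ converge in trace norm. The uniformly bounded operators $M_t^{-1}$ and $V^*M_t^{-1}V$ converge strongly. Thus both parts of the integral in (\ref{interp}) converge.
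\end{proof}

Now let $P$ have window $L$, and suppose that we observe the functionals of the noise that lie in the range of $P$. Their covariance operators $I+PK_{r_i}P$ are comparable to $I$ and differ by a trace class operator. After simultaneous diagonalization, the observation is a sequence of independent centered normal \emph{coordinates}. Their variances are $1$ under $\Pp_0$ and $\lambda_j$ under $\Pp_1$, where $\lambda_j\asymp1$ and $\sum|\lambda_j-1|<\infty$. Following Bahadur and Ranga Rao (1960), put
\[
\ell=\log\frac{d\Pp_1}{d\Pp_0},\qquad\Lambda_P(z)=\log\E_0e^{z\ell},\qquad
d\tilde\Pp=e^{z_*\ell-\Lambda_P(z_*)}d\Pp_0 .
\]

\begin{proposition}\label{tilt}
We have $\Lambda_P(z_*)=-\alpha L+O(1)$. Under $\tilde\Pp$, the variable $\ell$ has mean $O(1)$ and variance $v=L\Lambda''(z_*)+O(1)$. As $L\to\infty$, uniformly in $P$, its density multiplied by $\sqrt{2\pi v}$ stays bounded and tends to $1$ locally uniformly. For large $L$, if a group of coordinates contributes at least $v/3$ to the variance, its contribution to $\ell$ has density at most $C/\sqrt v$.
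\end{proposition}
\begin{proof}
Write $D(r)$ for the left side of (\ref{szego}). A Gaussian integral gives
\begin{equation}\label{hell}
\Lambda_P(z)=-\tfrac12\big[D(zr_0+(1-z)r_1)-zD(r_0)-(1-z)D(r_1)\big].
\end{equation}
By Proposition \ref{det}, $\Lambda_P-L\Lambda$ is analytic and uniformly bounded on a complex neighborhood of $[0,1]$. Cauchy's estimates and $\Lambda'(z_*)=0$ give the first two assertions.

Under $\tilde\Pp$ we have $\ell-\tilde\E\ell=\frac12\sum a_j(\zeta_j^2-1)$, with independent standard normal $\zeta_j$, $|a_j|\le C_1$ and $\sum a_j^2=2v$. The characteristic function of $(\ell-\tilde\E\ell)/\sqrt v$ tends to $e^{-t^2/2}$ by Lyapunov's theorem. By concavity of the logarithm, for $v\ge2C_1^2$ its modulus satisfies
\[
\prod_j\Big(1+\frac{t^2a_j^2}v\Big)^{-1/4}\le\Big(1+\frac{t^2C_1^2}v\Big)^{-v/(2C_1^2)}\le\frac1{1+t^2/2}.
\]
Fourier inversion gives the third assertion. The same bound for a partial sum gives the last one.
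\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $P$ from Lemma \ref{win}(a), so that $L=\log N$. We have
\begin{equation}\label{Rtilt}
\Rk=e^{\Lambda_P(z_*)}\,\tilde\E\min\big(e^{-z_*\ell},e^{(1-z_*)\ell}\big).
\end{equation}
For bounded $L$, the expectation lies between $e^{-\tilde\E|\ell|}\ge c$ and $1$. As $L\to\infty$, Proposition \ref{tilt} shows that it equals
\[
\frac{1+o(1)}{z_*(1-z_*)\sqrt{2\pi\Lambda''(z_*)L}},
\]
uniformly in the parameters. This proves (1). Under the conditions of (2), $\Lambda_P(z_*)+\alpha L$ converges, by (\ref{hell}) and Proposition \ref{det}. This proves (2).

For $0<x<\pi$ we have $\int(\cosh\pi\omega+\cos x)^{-1}d\omega=2x/(\pi\sin x)$. Integration with respect to $a=\cos x$ yields
\begin{equation}\label{arccos}
\frac1{4\pi}\int\log\Big(1+\frac a{\cosh\pi\omega}\Big)d\omega=\frac1{16}-\frac{\arccos^2a}{4\pi^2},\qquad|a|<1 .
\end{equation}
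With $r_0=1$, $r_1=r_H$ and $y=1-z$, this gives (3).
\end{proof}

\noindent\textbf{Remark.} Let $\rho$ be the covariance sequence of the unit increments of fBm. Those of sub-fBm have covariance $\rho(j-k)-\rho(j+k-1)$. Apply Proposition \ref{det} with $\tau=0$ and $r=1+\lambda(r_H-1)$. By (\ref{arccos}), for real $\lambda$ with $|\lambda\cos\pi H|<1$ there is $C_{H,\lambda}>0$ such that
\begin{equation}\label{TH}
\frac{\det[\rho(j-k)-\lambda\rho(j+k-1)]_{j,k=1}^n}{\det[\rho(j-k)]_{j,k=1}^n}\sim C_{H,\lambda}\,n^{\frac18-\frac1{2\pi^2}\arccos^2(\lambda\cos\pi H)} .
\end{equation}

\section{A Test for Unknown Parameters}

In this section $G^0$ is fBm, $G^1$ is sub-fBm and $L=\log n$. The index $H$ is only known to lie in a compact set $\mathcal K\subset(0,1)\setminus\{\frac12\}$. Fix $\gamma>0$ smaller than $H$, $1-H$ and $|H-\frac12|$ throughout $\mathcal K$, and put
\[
\epsilon(l)=l^{-\gamma}+(l/n)^\gamma .
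\]
The test first looks for any parameter value whose residuals have plausible size at every lag. It then evaluates a likelihood of Whittle type on blocks of logarithmic time, and discards the extreme blocks.

Write $x_k=X_{k\Delta}$. For $a,b\in\R$, the cumulative residuals are
\[
F^{a,b}_k=x_k-x_0-b\sum_{j=0}^{k-1}x_j-ak,\qquad0\le k\le n .
\]
As in Istas and Lang (1997), we measure a sequence $F$ by its second differences. For integers $1\le l\le n/2$ and $m=\lfloor n/(2l)\rfloor$, define the seminorm
\[
V_l(F)=\Big(\frac1m\sum_{i=1}^m\big(F_{2il}-2F_{(2i-1)l}+F_{(2i-2)l}\big)^2\Big)^{1/2}.
\]
Call $F$ \emph{$(s,H)$-regular} if, with $v(l)=sl^H$, for all $j<k$ and all such $l$,
\begin{equation}\label{reg}
|F_k-F_j|<L\,v(k-j),\qquad\Big|\frac{V_l(F)}{v(l)}-1\Big|<L\,\epsilon(l).
\end{equation}
Fix a dense sequence in $\R^2\times(0,\infty)\times\mathcal K$. Let $(\hat a,\hat b,\hat s,\hat H)$ be its first element for which $F^{\hat a,\hat b}$ is $(\hat s,\hat H)$-regular. If there is none, put $\phi_n=0$. Otherwise, with $\beta_H=\sqrt{4-4^H}$, put
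\[
\hat Z_u=\frac{\beta_{\hat H}F_k^{\hat a,\hat b}}{\hat s\,k^{\hat H}},\qquad k=\lfloor e^u\rfloor,\quad0\le u\le L .
\]
Choose an integer $J>14$ and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. The $j$th \emph{block} is $[(j-1)L/J,jL/J]$, for $1\le j\le J$. It supports $\chi_j(u)=\chi(Ju/L-j+1)$. Let $M_H$ be the Fourier multiplier with symbol $(1-1/r_H)/f_H$, and for a function $Y$ set
\[
T_j(Y,H)=\frac12\langle M_H\chi_jY,\chi_jY\rangle-\frac L{4\pi J}\int\log r_H\,d\omega .
\]
Discard the seven largest and the seven smallest of the numbers $T_j(\hat Z,\hat H)$. Put $\phi_n=1$ if the sum of the others is positive, and $\phi_n=0$ otherwise.

\begin{theorem}\label{adapt}
Given $\mathcal K$, $\tau_0$ and $\varepsilon>0$, there are $J$, $\chi$ and $n_0$ such that, for $n\ge n_0$,
\[
\Pp_0(\phi_n=1)+\Pp_1(\phi_n=0)\le n^{-\alpha(H)+\varepsilon}.
\]
This holds for all $H\in\mathcal K$, $\sigma,\Delta>0$ and $x_0,\mu,\theta\in\R$ such that $|\theta\Delta|\le\tau_0$ and $N=n$.
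\end{theorem}

The condition $N=n$ is automatic for $H>\frac12$. By Theorem \ref{main}, the exponent $\alpha(H)$ cannot be increased even if all parameters are known.

We prove three lemmas. Put $\delta=1/J$ and $\eta=n^{-\gamma\delta}$. We write $A\lesssim A'$ for $A\le CL^CA'$, where $C$ depends only on $\mathcal K,\tau_0,J$. Throughout, $n$ is large. The first lemma is deterministic.

\begin{lemma}\label{ident}
Let $x_0,\dots,x_n$ be any real numbers. Suppose that $F=F^{a,b}$ is $(s,H)$-regular and $F'=F^{a',b'}$ is $(s',H')$-regular, with $H,H'\in\mathcal K$. Put $v(l)=sl^H$ and $v'(l)=s'l^{H'}$. Then $|H-H'|\lesssim\eta$. On every block, with at most seven exceptions, one choice of sign gives
\[
\Big|\frac{F'_k}{v'(k)}\pm\frac{F_k}{v(k)}\Big|\lesssim\eta\qquad\text{for all }k=\lfloor e^u\rfloor\text{ with $u$ in the block.}
\]
\end{lemma}
\begin{proof}
Put
\[
D=F'-F,\qquad W=bF'-b'F,\qquad\bar v=v+v',\qquad v^*=|b|v'+|b'|v .
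\]
By (\ref{reg}), increments of $D$ and $W$ at lag $l$ are $\lesssim\bar v(l)$ and $\lesssim v^*(l)$ respectively. Both $\bar v$ and $v^*$ are nondecreasing after division by $l^\gamma$, and nonincreasing after division by $l^{1-\gamma}$.

Let $d_k=(b-b')x_k+a-a'$ and $e=ba'-b'a$. The definition of the residuals gives
\begin{equation}\label{key}
D_{k+1}-D_k=d_k,\qquad d_k=d_0+W_k+ek .
\end{equation}
With $m=\lfloor n/2\rfloor$, it follows that $D_{2m}-2D_m=\sum_{k<m}(W_{k+m}-W_k)+em^2$. Hence
\begin{equation}\label{b1}
|e|\lesssim\frac{v^*(n)}n+\frac{\bar v(n)}{n^2},\qquad
|d_k-d_j|\lesssim v^*(l)+\frac{\bar v(l)}n\quad\text{if }|k-j|\le l\le n .
\end{equation}
Compare $d_k$ with the average of $l$ neighboring terms, which is an increment of $D$ divided by $l$. We obtain
\begin{equation}\label{b2}
\max_k|d_k|\lesssim v^*(l)+\frac{\bar v(l)}l,\qquad1\le l\le n .
\end{equation}
Put $l_0=1/\max(|b|,|b'|)\in(0,\infty]$.

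\emph{Scales below $l_0$.} Suppose that $l_0\ge n^{3\delta}$, and put $l_1=\min(l_0,n)$. Since $v^*\le\bar v/l_1$, (\ref{b2}) gives $\max|d_k|\lesssim\bar v(l_1)/l_1$. So increments of $D$ at lags $l\le l_1n^{-\delta}$ are $\lesssim\eta\bar v(l)$.

Use $|V_l(F')-V_l(F)|\le V_l(D)$ and (\ref{reg}) at $l=\lfloor n^\delta\rfloor$ and $l=\lfloor n^{2\delta}\rfloor$. At both lags we get $|\log(v'/v)|\lesssim\eta$. Since $\log(v'/v)$ is affine in $\log l$, this bound extends to $[1,n]$, and $|H-H'|\lesssim\eta$. As $D_0=0$, it follows that $|F_k'/v'(k)-F_k/v(k)|\lesssim\eta$ for $1\le k\le l_1n^{-\delta}$.

\emph{Scales above $l_0$.} Suppose that $l_0\le n^{1-3\delta}$, and put $l_2=\lceil\max(l_0,n^\delta)\rceil$. By symmetry assume $|b'|=1/l_0$, so that $v\le l_2v^*$. From (\ref{reg}), (\ref{key}) and (\ref{b1}),
\[
\tfrac12v'(l_2)\le V_{l_2}(F')\le V_{l_2}(F)+V_{l_2}(D)\lesssim l_2v^*(l_2)+\frac{l_2}n\bar v(l_2).
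\]
Add $v(l_2)$ and absorb the last term. This gives $\bar v(l_2)\lesssim l_2v^*(l_2)$. Now (\ref{b2}) and (\ref{b1}) yield $\max|d_k|\lesssim v^*(l_2)$ and $|e|\lesssim v^*(n)/n$. By (\ref{key}), increments of $W$ at lag $l$ are therefore
\[
\lesssim v^*(l_2)+\frac ln v^*(n)\lesssim\eta v^*(l),\qquad\tfrac14l_2n^\delta\le l\le n^{1-\delta}.
\]
Use $\big||b|V_l(F')-|b'|V_l(F)\big|\le V_l(W)$ at $l=\lfloor n^{1-2\delta}\rfloor$ and $l=\lfloor n^{1-\delta}\rfloor$. As before, we find that $b\neq0$, that $|\log(|b|v'/|b'|v)|\lesssim\eta$ on $[1,n]$, and that $|H-H'|\lesssim\eta$. Since $W_0=0$,
\[
\Big|\frac{F_k'}{v'(k)}-\operatorname{sgn}(bb')\frac{F_k}{v(k)}\Big|\lesssim\eta,\qquad\tfrac14l_2n^\delta\le k\le n^{1-\delta}.
\]

At least one of the two cases applies. Write $l_0=n^{p\delta}$. A block with $3\le j\le J-2$ is covered by the first case if $j\le p-1$, and by the second if $j\ge p+2$. At most $4+3$ blocks remain.
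\end{proof}

Call an event \emph{negligible} if its probability is at most $C\exp(-cL^{3/2})$.

\begin{lemma}\label{typ}
Let $G$ be fBm or sub-fBm with $H\in\mathcal K$. Suppose that $F_k=s_0(G_k+E_k)$, where $s_0>0$, $E_0=0$ and, outside a negligible event,
\begin{equation}\label{E}
|E_k-E_j|\le CL^{3/4}(k-j)^H\epsilon(k-j),\qquad0\le j<k\le n .
\end{equation}
Then, outside a negligible event, $F$ is $(s_0\beta_H,H)$-regular and
\[
|Z_u^G|\le L,\qquad\Big|\frac{F_k}{s_0k^H}-Z^G_u\Big|\le L\,\epsilon(k),\qquad k=\lfloor e^u\rfloor,\quad0\le u\le L .
\]
\end{lemma}
\begin{proof}
Use Gaussian concentration and a union bound over $O(n^2)$ events. Outside a negligible event, $|G_k-G_j|\le L^{3/4}(k-j)^H$ and $\sup_{k\le t\le k+1}|G_t-G_k|\le L^{3/4}$ for all $j<k\le n$. With (\ref{E}), this gives every assertion except the one on $V_l$.

By scaling, $l^{-H}V_l(G)$ has the law of $m^{-1/2}$ times the Euclidean norm of the vector $(G_{2i}-2G_{2i-1}+G_{2i-2})_{i\le m}$. Its covariance matrix has bounded norm, because second differences of fBm have a bounded spectral density. Its $i$th entry has variance $\beta_H^2+O(i^{2H-4})$, by the covariance formula preceding (\ref{TH}). Gaussian concentration gives $|l^{-H}V_l(G)-\beta_H|\le CL^{3/4}m^{-1/2}$ for all $l$, outside a negligible event. Finally, $m^{-1/2}\le C\epsilon(l)$ and $V_l(E)\le CL^{3/4}l^H\epsilon(l)$.
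\end{proof}

\begin{lemma}\label{mgf}
Let $\mathcal A$ be a set of $J-14$ blocks, and put $T_{\mathcal A}=\sum_{j\in\mathcal A}T_j(Z^G,H)$. For $i=0,1$, uniformly in $z\in[0,1]$ and $H\in\mathcal K$,
\[
\log\E_ie^{(z-i)T_{\mathcal A}}\le L\Lambda(z)+CL\big(J^{-1}+1-\|\chi\|_2^2\big)+O(1).
\]
Here $C$ depends only on $\mathcal K$, while $O(1)$ may also depend on $J$ and $\chi$.
\end{lemma}
\begin{proof}
Put $t=z-i$ and $k=r_i(1-1/r_H)$, where $r_0=1$ and $r_1=r_H$. Then $1-tk$ equals $1-z+z/r_H$ if $i=0$, and $z+(1-z)r_H$ if $i=1$. It is bounded away from zero, and in both cases
\begin{equation}\label{Lid}
\Lambda(z)=-\frac1{4\pi}\int\big[\log(1-tk)+t\log r_H\big]d\omega .
\end{equation}
Let $Q$ and $\mathsf K$ be the multipliers with symbols $\sqrt{r_if_H}$ and $k$. Under $\Pp_i$, the process $Z^G$ is $Q$ applied to white noise. With $\psi(x)=-\log(1-tx)-tx$, the formula for Gaussian quadratic forms reads
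\[
\log\E_ie^{tT_{\mathcal A}}=t\,\E_iT_{\mathcal A}+\tfrac12\tr\psi(A),\qquad A=\sum_{j\in\mathcal A}Q\chi_jM_H\chi_jQ,
\]
provided $I-tA>0$. Integrating the kernel of $\chi_jM_H\chi_j$ against the covariance of $Z^G$ gives
\[
\E_iT_j=\frac L{4\pi J}\int\big[\|\chi\|_2^2\,k-\log r_H\big]d\omega+O(1).
\]
If $q_i$ is the kernel of $Q$, the commutator $[Q,\chi_j]$ has squared Hilbert--Schmidt norm at most $\|\chi_j'\|_2^2\int x^2q_i(x)^2dx=O(1/L)$. So $A$ is within $O(L^{-1/2})$, in that norm, of the orthogonal sum $A_0=\sum_{j\in\mathcal A}\chi_j\mathsf K\chi_j$. In particular $I-tA\ge c$ for large $n$. The Hilbert--Schmidt norm of $A_0$ is $O(L^{1/2})$ and $|\psi'(x)|\le C|x|$ on the relevant interval. Hence $\tr\psi(A)=\tr\psi(A_0)+O(1)$.

The function $\psi$ is convex and $\psi(0)=0$. Jensen's inequality, applied to each eigenvector of $\chi_j\mathsf K\chi_j$, gives Berezin's bound
\[
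\tr\psi(\chi_j\mathsf K\chi_j)\le\tr\chi_j\psi(\mathsf K)\chi_j=\frac{L\|\chi\|_2^2}{2\pi J}\int\psi(k)\,d\omega .
\]
Add these estimates and compare with (\ref{Lid}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
Take $a=w_\tau\mu\Delta$ and $b=e^\tau-1$. By (\ref{AR}), $F_k^{a,b}=s_0(G_k+E_k)$ with $s_0=w_\tau\sigma\Delta^H$ and $E_k=\sum_{j\le k}(U_j^\tau-U_j^0)$. By (\ref{alias}), an increment of $E$ at lag $l$ has standard deviation at most $C|\tau|\sqrt l$. This is at most $Cl^H\epsilon(l)$, because $N=n$ implies $|\tau|\le n^{H-1/2}$ when $H<\frac12$. So (\ref{E}) holds. The rest of the proof uses only this representation.

Work outside the negligible event of Lemma \ref{typ}. The conditions (\ref{reg}) are open, so $(\hat a,\hat b,\hat s,\hat H)$ exists. By Lemmas \ref{ident} and \ref{typ}, $|\hat H-H|\lesssim\eta$ and $|\hat Z\pm Z^G|\lesssim\eta$ on all but seven blocks; the first and last blocks are already among the exceptions in the proof of Lemma \ref{ident}. The statistic $T_j$ is even in its first argument, and $M_H$ and $\int\log r_H$ are Lipschitz in $H$. Hence
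\[
|T_j(\hat Z,\hat H)-T_j(Z^G,H)|\le1
\]
on all but seven blocks.

For $8\le m\le J-7$, the $m$th smallest of the $T_j(\hat Z,\hat H)$ thus lies, up to an error of $1$, between the $(m-7)$th and the $(m+7)$th smallest of the $T_j(Z^G,H)$. So $\phi_n=1$ forces $T_{\mathcal A}\ge-J$ for some set $\mathcal A$ of $J-14$ blocks. Likewise, $\phi_n=0$ forces $T_{\mathcal A}\le J$ for some such set. There are at most $2^J$ sets.

Apply Markov's inequality and Lemma \ref{mgf} with $z=z_*$. Choose $J$ and $\chi$ so that $C(J^{-1}+1-\|\chi\|_2^2)<\varepsilon/2$. The two errors then sum to $O(n^{-\alpha(H)+\varepsilon/2})$, uniformly in the parameters.
\end{proof}

\section{Nonlinear Drift}

We now replace the drift in (\ref{model}) by a Lipschitz function:
\[
dX_t=\mu(X_t)\,dt+\sigma\,dG_t,\qquad X_0=x_0 .
\]
As before, $\Rk$ is the smallest error based on $X_{k\Delta}$, $0\le k\le n$.

\begin{theorem}\label{nonlin}
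(1) Let $G^0,G^1\in\mathcal G_H$ have different ratios, and let $\Delta\operatorname{Lip}(\mu)\le\tau_0$. Then
\[
\Rk\ge c\,n^{-\alpha}(1+\log n)^{-1/2},
\]
where $c>0$ depends only on $G^0,G^1,\tau_0$.

(2) Let $G^0$ be fBm and $G^1$ sub-fBm, with $H\in\mathcal K$. Fix $\mu(\cdot),\sigma,x_0$, and take $\Delta=1/n$. For large $n$, the errors of the test of Theorem \ref{adapt} sum to at most $n^{-\alpha(H)+\varepsilon}$. In particular, $\log\Rk/\log n\to-\alpha(H)$.
\end{theorem}
\begin{proof}
(1) By rescaling, assume $\Delta=\sigma=1$ and $\operatorname{Lip}(\mu)\le\tau_0$. Since $\Rk$ is nonincreasing in $n$, we may take $n$ large. The sample is a function of $X_1$ and $Y=(G_t-G_1)_{1\le t\le n}$, so it suffices to bound the error based on $(X_1,Y)$. By Lemma \ref{win}(b), Proposition \ref{tilt} applies to $Y$ with $L=\log n$. We show that $X_1$ changes the error by at most a constant factor.

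Fix a smooth nondecreasing function $h$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. By (\ref{dual}), the Gaussian space of $G^i$ contains a standard normal variable $\zeta$ with $\E_i\zeta G_t=\kappa_ih(t)$, where $\kappa_i>0$. It is independent of $Y$. Under the $i$th hypothesis, write on $[0,1]$
\[
G=m_i(Y)+\kappa_i\zeta h+G',\qquad m_i(Y)=\E_i[G\mid Y].
\]
The three terms are independent and centered. So the expected supremum norm of each is at most that of $G$. Put $S(Y)=\|m_0(Y)\|_\infty+\|m_1(Y)\|_\infty$.

Let $\bar x$ be the value at time $1$ of the solution without noise. Given $(Y,G')$, write $X_1-\bar x=\Phi(\zeta)$. By Gronwall's lemma, $|\Phi(0)|\le e^{\tau_0}(S+\|G'\|_\infty)$. The difference of the solutions for two values of $\zeta$ solves a linear equation whose coefficient is bounded by $\tau_0$. Since $h'\ge0$, the difference quotients of $\Phi$ lie in $[\kappa_ie^{-\tau_0},\kappa_ie^{\tau_0}]$. Also $\|G'\|_\infty\le C$ with probability at least $\frac12$.

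It follows that on $\{S\le M\}$, under both hypotheses, the conditional density of $X_1-\bar x$ given $Y$ is at least some $c_M>0$ on $[-1,1]$. As in (\ref{Rtilt}),
\begin{equation}\label{low}
\Rk\ge c\,c_M\,n^{-\alpha}\,\tilde\Pp(|\ell|\le1,\ S\le M),
\end{equation}
where $\ell$ and $\tilde\Pp$ refer to $Y$.

Split the coordinates of $Y$ into two groups $Y',Y''$, each contributing at least a third of the variance of $\ell$ under $\tilde\Pp$. This is possible because single contributions are bounded. Each $m_i(Y)$ is a Gaussian series in $C[0,1]$ in these coordinates, whose variances under $\tilde\Pp$ and $\Pp_i$ are comparable. The contraction principle gives $\tilde\E S(Y')+\tilde\E S(Y'')\le C$.

Now use $S(Y)\le S(Y')+S(Y'')$, condition on one group, and apply the density bound of Proposition \ref{tilt} to the other. We get $\tilde\E[S;|\ell|\le1]\le C/\sqrt L$. The same proposition gives $\tilde\Pp(|\ell|\le1)\ge c/\sqrt L$. For a large fixed $M$, Markov's inequality shows that the probability in (\ref{low}) is at least $c/(2\sqrt L)$.

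(2) With the rescaled noise of Section 2, we have $F_k^{0,0}=\sigma n^{-H}(G_k+E_k)$, where $E_k=\sigma^{-1}n^H\int_0^{k/n}\mu(X_t)\,dt$. Gronwall's lemma and Gaussian concentration give $\sup_{t\le1}|\mu(X_t)|\le CL^{3/4}$ outside a negligible event. Increments of $E$ at lag $l$ are then at most $CL^{3/4}l^H(l/n)^{1-H}$. Thus (\ref{E}) holds, and the proof of Theorem \ref{adapt} applies.
\end{proof}

\section{Numerical Values}

The maximum in (\ref{alphaH}) is attained at $y=\cos x/\cos\pi H$, where $x\in(0,\pi)$ solves
\[
\frac x{\sin x}=\frac{\pi^2(1-4H^2)}{8\cos\pi H}.
\]
Table 1 evaluates the formula at the Hurst indices used in the simulations of Zhang et al.\ (2020). Its last row is the factor by which $n$ must grow in order to halve $n^{-\alpha(H)}$.

\begin{table}[ht]
\centering
\caption{The optimal exponent for sub-fBm against fBm (rounded)}
\begin{tabular}{c|c|c|c|c}
\hline
$H$&0.55&0.65&0.75&0.85\\ \hline
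$\alpha(H)$&0.00018&0.0020&0.0072&0.018\\ \hline
$2^{1/\alpha(H)}$&$10^{1700}$&$10^{150}$&$10^{42}$&$10^{17}$\\ \hline
\end{tabular}
\end{table}

We have not computed the constants in Theorem \ref{main}. The table therefore describes the speed of decay, not the error at a given $n$. As a small check of (\ref{TH}), take $H=\frac34$ and $\lambda=1$. The left side is $0.586$ for $n=1$ and $0.528$ for $n=2$. This corresponds to the exponent $-0.151$, and the limiting exponent is $-0.156$.

\section*{\normalsize Conclusion and future work}

For equally spaced observations of the Vasicek model with bounded $|\theta\Delta|$, we have found the exact order of the smallest error in choosing between two noises of the class $\mathcal G_H$, $H\ne\frac12$. Sub-fractional and fractional noise separate only at a small power of the sample size. For $H<\frac12$, consistent testing also requires $\theta\Delta\to0$. Three questions remain open here: the exact order, beyond the exponent, when parameters are unknown; adaptation to an unknown $N<n$; and upper bounds for nonlinear drift over long horizons.

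\end{document}
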